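# Negative Relevance Is Not Enough: Which Conservative BP Attributions Fail, and at What Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified backpropagation (BP) methods explain a prediction by sending relevance backwards through a network. Many ignore the later layers because their matrix chain converges to rank 1. This has been traced to non-negative matrices, and negative relevance in the style of DeepLIFT has been suggested as the remedy. We show that conservation of relevance can force the convergence even when half of the entries are negative. For wide ReLU networks with Gaussian weights, we classify the conservative, scale-free rules that separate positive from negative contributions. A rule is described by two numbers $(p,q)$, and it converges at a width-independent rate exactly if $p^2+q^2<1$. The gradient lies on the unit circle. DeepLIFT's RevealCancel rule lies inside: on inputs of dimension $d$, it loses class sensitivity abruptly at depth $\log_2 d$. Below that depth, it explains the network with all ReLUs deleted. Its convergence persists for convolutions, for non-zero reference points, and under training that changes weights and activations by a small constant amount.

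## 1 Introduction

A saliency map should show which inputs caused a network's prediction. Modified BP methods compute such maps in one backward pass, using custom rules in place of the chain rule. Which rules still depend on the model after many layers?

Adebayo et al. (2018) observed that some saliency maps survive a randomization of the later layers. Sixt, Granz and Landgraf (2020) found this defect in most modified BP methods. They proved that the $z^+$-rule fails because a chain of non-negative matrices converges to a rank-1 matrix. DeepLIFT (Shrikumar et al., 2017) was the one method that passed their tests. They credited its mixing of positive and negative relevance and proposed this mixing as a way to repair other methods. Their own measurements left a puzzle, however: LRP$_{\alpha2\beta1}$ has negative entries and converges too.

We give a criterion that does not involve the signs of the entries. A conservative rule must map each activation vector to the next one, so it preserves one direction. We show that it multiplies the squared length of a typical other direction by a *gain* $\rho=p^2+q^2$, where $p$ and $q$ are the slopes it assigns to barely active and barely inactive neurons. There are three cases.

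- If $\rho<1$, the chain converges to rank 1. For $\rho>0$, class sensitivity disappears within a bounded number of layers around depth $\log d/\log(1/\rho)$.
- If $\rho\ge1$ and $q\neq0$, the map stays class sensitive, but its correlation with gradient$\odot$input decays exponentially with depth.
- If $\rho\ge1$ and $q=0$, the map is asymptotically a multiple of gradient$\odot$input.

DeepLIFT has two variants. In our basic setting, Rescale equals gradient$\odot$input. RevealCancel, the variant that gives positive and negative contributions different slopes, has $\rho=1/2$ and converges. At depths where it still passes the usual test, it fails another randomization test that we introduce. More generally, every continuous rule in our class fails one of the two tests, outside a bounded window of depths.

## 2 Theoretical Analysis

**Notation.** The network has input $h_0=x\in\mathbb R^d$ and $L$ hidden layers
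$$z_l=W_lh_{l-1},\qquad h_l=[z_l]^+\in\mathbb R^n .$$
A row $v$ of the last layer gives the logit $f_v(x)=\langle v,h_L\rangle$. A reference point $x^0$ produces $z_l^0$ and $h_l^0$, and we set $\delta_l=h_l-h_l^0$. We take $x^0=0$, so that $\delta_l=h_l$, except in Theorem 5. The norm $\|\cdot\|$ is the Euclidean or operator norm, $|W|$ is taken entrywise, and $\operatorname{sgn}0=0$.

**Conservative rules.** Neuron $j$ of layer $l$ receives the contributions $(W_l)_{ji}(\delta_{l-1})_i$. Let $P_j$ and $-N_j$ be the sums of the positive and of the negative ones. A rule multiplies the two groups by slopes $m_j^+$ and $m_j^-$. It is *conservative* if $m_j^+P_j-m_j^-N_j=(\delta_l)_j$. With $a=(m^++m^-)/2$ and $b=(m^+-m^-)/2$, the rule replaces the layer's Jacobian by
$$J_l=\operatorname{diag}(a)\,W_l+\operatorname{diag}(b)\,|W_l|\operatorname{diag}(\operatorname{sgn}\delta_{l-1}).\tag{1}$$
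Zero contributions get the average slope, as in DeepLIFT. Conservation reads $J_l\delta_{l-1}=\delta_l$. The matrix chain and the saliency map are
$$T_l=J_l\cdots J_1,\qquad r_v=\delta_0\odot T_L^\top v .$$

For $x^0=0$, slopes that depend on $(P_j,N_j)$ and are unchanged by rescaling the neuron are functions of $\tau_j=(P_j-N_j)/(P_j+N_j)$. Such a rule is given by one function $a(\tau)$, because conservation forces $b(\tau)=[\tau]^+-\tau a(\tau)$. We call it *admissible* if, near $\tau=0$,
$$a(\tau)=p+O(|\tau|)\ \text{ for }\tau>0,\qquad a(\tau)=q+O(|\tau|)\ \text{ for }\tau\le0 .$$
Its *gain* is $\rho=p^2+q^2$. We call it *continuous* if $p=q$, that is, if the slopes do not jump when a neuron switches on.

**Random networks.** Fix the rule and a constant $K\ge3$. All weights are independent $\mathcal N(0,2/n)$, and
$$d\le n\le d^K,\qquad L\le d^K,\qquad\|\delta_0\|=1,\qquad\|\delta_0\|_\infty\le K/\sqrt d .$$
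We let $d\to\infty$. *With high probability* (w.h.p.) means with probability at least $1-\exp(-(\log d)^2/C)$ for large $d$. Constants $C$ may change from line to line and depend on the fixed parameters, but never on $d$, $n$ or $L$.

### 2.1 Convergence of conservative rules

Define $c_k=T_k^\top\operatorname{sgn}(\delta_k)/\|\delta_k\|_1$. This vector satisfies $\langle c_k,\delta_0\rangle=1$. It depends neither on the class nor on any layer after the $k$-th.

**Theorem 1.** *Let an admissible rule have gain $\rho<1$, and fix $\theta\in(\sqrt\rho,1)$. There are $C,\eta>0$ such that w.h.p.*
$$\|T_l-h_lc_k^\top\|\le C\theta^k\|h_l\|\quad\text{and}\quad\|c_k\|\le C\qquad\text{for all }1\le k\le l\le L.\tag{2}$$
*If the rule is continuous, then on the same event (2) holds for every network $\tilde W$, with its own $\tilde T_l,\tilde h_l,\tilde c_k$, that satisfies*
$$\|\tilde W_1-W_1\|\le\eta\sqrt{d/n},\qquad\|\tilde W_l-W_l\|\le\eta\ \ (l\ge2),\qquad\|\tilde h_l-h_l\|\le\eta\|h_l\|\ \ (l\ge1).\tag{3}$$

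The proof is in Appendix A. By Cauchy–Schwarz, every last layer $v$, trained or not, satisfies
$$\|r_v-f_v(x)\,x\odot c_k\|_1\le C\theta^k\|v\|\|h_L\| .$$
Up to this error, the layers after the $k$-th can only scale the map. The weights $\tilde W$ may come from any algorithm and any data, and $\eta$ does not shrink with width or depth. For comparison, in the regime of Allen-Zhu et al. (2019), gradient descent fits the data with changes that vanish as the width grows.

For the intuition, let $A_l$ be the diagonal matrix with entry $p$ for active and $q$ for inactive neurons, and put
$$Y_l=A_lW_l,\qquad G_l=Y_l\cdots Y_1 .$$
In a wide layer, $P_j$ and $N_j$ nearly cancel, so $\tau_j\approx0$. The first term of (1) is then close to $Y_l$, which scales a typical vector by $\sqrt\rho$. The second term has tiny entries, but they add up to a rank-1 matrix of order one. This matrix restores the gain to $1$ along the activation vector. If $\rho<1$, that direction outlasts all others.

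**Convolutions.** Fix a finite set $\Omega$ of locations with patches $B(\omega)\ni\omega$ of equal size. Assume that every location can be reached from every other by steps $\omega\to\omega'\in B(\omega)$, as for $3\times3$ kernels with circular padding. Each location carries $n$ channels, and
$$z_l(\omega)=W_l\bar h_{l-1}(\omega),\qquad\bar h(\omega)=|B(\omega)|^{-1/2}\big(h(\omega')\big)_{\omega'\in B(\omega)} .$$
Here we set $d=n$ and replace the input conditions by $1/K\le\|x(\omega)\|\le1$ and $\|x(\omega)\|_1\ge\sqrt n/K$. For images, $x$ stands for the first feature map.

**Theorem 2.** *Let an admissible rule have $\rho<1$ and $p\ge0$, and let $L\le n^{1/3}$. For some $\theta<1$ independent of $n$ and $L$, the convolutional network satisfies (2) w.h.p., with vectors $c_k$ that are determined by $x$ and the first $k$ layers and satisfy $\langle c_k,x\rangle=1$.*

The proof (Appendix B) shows that the signed part of the chain dies out and leaves a non-negative chain on the locations.

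### 2.2 Modified BP algorithms

Substituting the published rules into (1), without numerical stabilizers, gives:

| Rule | $a(\tau)$ | $(p,q)$ | $\rho$ |
|---|---|---|---|
| LRP$_z$, DeepLIFT Rescale | $\mathbf 1_{\tau>0}$ | $(1,0)$ | $1$ |
| LRP$_{\alpha\beta}$, including $z^+$ | $[\tau]^+\big(\frac\alpha{1+\tau}+\frac\beta{1-\tau}\big)$ | $(0,0)$ | $0$ |
| LRP$_\gamma$, $\gamma>0$ | $\frac{(2+\gamma)[\tau]^+}{\gamma+(2+\gamma)[\tau]^+}$ | $(0,0)$ | $0$ |
| DeepLIFT RevealCancel | $\frac12+\frac{\tau}{2(1+\lvert\tau\rvert)}$ | $(\frac12,\frac12)$ | $\frac12$ |

**LRP.** The $\alpha\beta$-rule (Bach et al., 2015) has $m^+=\alpha h/P$ and $m^-=\beta h/N$ with $\alpha-\beta=1$. The $\gamma$-rule (Montavon et al., 2019) has $m^-=h/(z+\gamma P)$ and $m^+=(1+\gamma)m^-$. Both converge for every fixed choice of parameters.

**DeepLIFT.** RevealCancel averages over the two orders in which $P$ and $-N$ can be added to $z^0$. Inserting $[t]^+=(t+|t|)/2$ into its definition gives
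$$m^+=\frac12+\frac{|z^0+P|-|z^0-N|+|z|-|z^0|}{4P},\qquad m^-=\frac12+\frac{|z^0+P|-|z^0-N|-|z|+|z^0|}{4N}.\tag{4}$$
In a wide layer both slopes are close to $1/2$. Thus $J_l$ has the same signs as $W_l$, and Theorem 1 applies nonetheless.

**Softened masks.** A rule that damps or averages the ReLU mask has $p,q\ge0$ and $p+q\le1$. Apart from the corners $(1,0)$ and $(0,1)$, this triangle lies inside the unit disc, so all these rules converge.

## 3 Evaluation

**Setup.** We compute the outcome of two tests analytically, on the fully connected random network. The depth $L$ may grow with $d$. Limits and $o_P(\cdot)$ refer to convergence in probability.

**Random logit.** Draw $v,v'\sim\mathcal N(0,I_n)$ independently of each other and of the network, and measure $\cos(r_v,r_{v'})$. This is the cosine similarity convergence metric of Sixt et al. (2020). It also describes a randomization of the last layer. A method fails if $|\cos|\to1$.

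**Sign flip.** For each hidden neuron, toss a fair coin to decide whether to negate all its incoming and outgoing weights. With diagonal sign matrices $\Sigma_l$ and $\Sigma_0=I$, the new network is
$$W_l^*=\Sigma_lW_l\Sigma_{l-1},\qquad v^*=\Sigma_Lv .$$
This would leave a linear network unchanged, but it alters a ReLU network drastically. A method fails if the new map $r^*$ satisfies $\cos(r_v,r^*)\to1$.

## 4 Results

The saliency map is a sum of two parts. The first has a class-independent direction. The second is $g_v=x\odot G_L^\top v$, which is gradient$\odot$input with the mask values $(1,0)$ replaced by $(p,q)$.

**Theorem 3.** *Let an admissible rule have $\rho>0$, and let $1\le L\le d^{1/12}$. Then*
$$\|r_v-f_v(x)\,x\odot c_L-g_v\|=o_P(\rho^{L/2}),\qquad\|g_v\|=(1+o_P(1))\rho^{L/2}.\tag{5}$$
*The logits $\zeta=f_v(x)$ and $\zeta'=f_{v'}(x)$ are asymptotically independent standard normals. With $\Lambda=\rho^L/\|x\odot c_L\|^2$,*
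$$\cos(r_v,r_{v'})=\frac{\zeta\zeta'}{\sqrt{(\zeta^2+\Lambda)(\zeta'^2+\Lambda)}}+o_P(1).\tag{6}$$
*W.h.p., $d\rho^L/C\le\Lambda\le d\rho^L$ if $\rho<1$, and $\Lambda\ge\sqrt d/C$ if $\rho\ge1$. In both cases, the second singular value of $T_L$ is w.h.p. at least $\rho^{L/2}/C$. Finally, if $d\rho^L\to\infty$, then*
$$\cos\big(r_v,\ x\odot\nabla f_v(x)\big)=(p/\sqrt\rho)^L+o_P(1).\tag{7}$$

This gives the three cases of the introduction and shows that the rate $\sqrt\rho$ in Theorem 1 is optimal. For RevealCancel, $|\cos(r_v,r_{v'})|$ tends to $0$ if $L-\log_2d\to-\infty$ and to $1$ if $L-\log_2d\to+\infty$.

For a continuous rule, $G_L=p^LW_L\cdots W_1$. The class-sensitive part of the map therefore does not depend on which neurons are active.

**Corollary 4.** *Let an admissible rule be continuous, and let $2\le L\le d^{1/12}$. If $d\rho^L\to0$, the rule fails the random logit test. If $d\rho^L\to\infty$, it fails the sign flip test, although the logits of the two networks have correlation $2^{-L}+o_P(1)$ over the choice of $v$.*

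Both results are proved in Appendix C. For RevealCancel, a different reference point does not move the transition to leading order (Appendix D).

**Theorem 5.** *Apply RevealCancel with a reference point $x^0$, where $\|x\|,\|x^0\|\le K$. Let $L\le K\log d$ and fix $\kappa\in(0,1)$. W.h.p., (2) holds with $\delta_l$ in place of $h_l$ and $\theta=0.9$. Moreover:*

- *If $L\le(1-\kappa)\log_2d$, then $\cos(r_v,r_{v'})\to0$ and $\cos\big(r_v,\ \delta_0\odot(W_L\cdots W_1)^\top v\big)\to1$.*
- *If $L\ge(1+\kappa)\log_2d$, then $|\cos(r_v,r_{v'})|\to1$.*

## 5 Discussion

Why did DeepLIFT pass the earlier experiments? By (6), the cosine similarity stays near zero until shortly before the transition, even though the class-sensitive part shrinks at every layer. For ImageNet inputs $\log_2d\approx17.2$, and VGG-16 has 15 ReLU layers. For the CIFAR-10 network of Sixt et al. (2020), the numbers are $11.6$ and $5$. Theorem 3 does not apply literally to these trained convolutional networks, but it suggests that they were too shallow to show the effect.

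**Raising the gain.** A conservative, continuous rule with $p=q=1/\sqrt2$ has gain $1$ and passes the random logit test throughout the range of Theorem 3. It does so by explaining the linear network. Passing that test is therefore weak evidence of faithfulness, and the sign flip test is a cheap complement.

**Limitations.** Our results are asymptotic, and we report no experiments. We do not treat biases, pooling or skip connections, so we make no claim about ResNet-50. Trained networks are covered only under (3), and training, convolutions and reference points are handled separately. The class of rules excludes Guided BP, PatternAttribution, parameters tuned to the width, and Rescale with a non-zero reference. For discontinuous rules, (7) shows disagreement with the gradient, which alone does not prove unfaithfulness.

## 6 Related Work

**Limitations of attribution.** The closest work is Sixt et al. (2020), from which we take the rank-1 viewpoint and the cosine metric. Their theorem allows general non-negative matrices under non-degeneracy conditions. Ours allows signed matrices and determines the rate, but needs nearly random weights.

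Nie et al. (2018) show that Guided BP recovers the input in shallow random networks. Zheng et al. (2025) extend this alignment to other rules that filter out negative terms. Binder et al. (2023) show that noise alone can pass randomization tests. Sixt and Landgraf (2022) examine the foundations of the Deep Taylor Decomposition, and Zimmermann et al. (2026) represent LRP$_{\alpha\beta}$ by the trajectories of a game. We know of no earlier convergence result for DeepLIFT.

Writing rules as modified Jacobians follows Shrikumar et al. (2017) and Ancona et al. (2018). Conservation and continuity are advocated as design goals by Montavon et al. (2018).

**Random networks.** The gain $\rho$ is the analogue of the gradient growth factor in mean-field theory (Schoenholz et al., 2017). The competition between $\sqrt\rho$ and $1$ resembles the outlier problem for random matrices with a low-rank perturbation (Tao, 2013). Here, conservation fixes the outlier, and the factors are coupled through the forward pass. Our count of switched neurons in Appendix A follows Allen-Zhu et al. (2019).

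## 7 Conclusion

In wide random ReLU networks, an admissible rule converges to rank 1 whenever its gain is below that of the gradient. Negative relevance can delay the loss of class sensitivity, for RevealCancel until depth $\log_2d$, but it does not suffice to prevent it. Continuous rules ignore either the later layers or the nonlinearities. A method that is conservative, continuous and sensitive to both must leave this class of rules.

## A Proof of Theorem 1

**Conventions and tools.** Put $\varepsilon=\log d/\sqrt d$. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|$. We intersect only polynomially many events, which preserves high probability.

We use three facts from Vershynin (2018): Bernstein's inequality for sub-exponential sums, Gaussian concentration of Lipschitz functions, and the bound $C\sqrt n$ on the norm of an $n\times O(n)$ matrix with independent centered entries of bounded sub-Gaussian norm, which fails with probability at most $2e^{-n}$.

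For a standard Gaussian matrix $\Gamma$ and fixed $U,V$, the Chevet–Gordon inequality states that $\mathbb E\|U\Gamma V\|\le\|U\|_F\|V\|+\|U\|\|V\|_F$ (Halko et al., 2011, Proposition 10.1). By concentration, w.h.p.
$$\|U\Gamma V\|\le\|U\|_F\|V\|+\|U\|\|V\|_F+\|U\|\|V\|\log d.\tag{8}$$

**Proof sketch.**

1. Conservation splits the chain into a rank-1 matrix and a remainder.
2. Each $J_l$ equals $Y_l$ plus a rank-1 matrix, up to $O(\varepsilon)$.
3. One layer acts triangularly on three measures of the remainder's size.
4. Iterating gives the rate $\sqrt\rho$.
5. The resulting bound is stable under (3).

**Step 1: Splitting.** Define
$$s_l=\frac{\operatorname{sgn}\delta_l}{\|\delta_l\|_1},\qquad\Pi_l=I-\delta_ls_l^\top,\qquad Q_l=\Pi_lJ_l,\qquad X_l=\Pi_lT_l,$$
with $T_0=I$. The matrix $\Pi_l$ is a projection with $\Pi_l\delta_l=0$ and $s_l^\top\Pi_l=0$. Conservation gives $Q_l\delta_{l-1}=0$, and hence $Q_l=Q_l\Pi_{l-1}$. Therefore
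$$T_l=\delta_lc_l^\top+X_l,\qquad X_l=Q_lX_{l-1},\qquad c_l^\top-c_{l-1}^\top=s_l^\top J_lX_{l-1}.\tag{9}$$
Suppose that, for all $l$,
$$\|J_l\|\le C,\qquad\|\delta_l\|\|s_l\|\le C,\qquad\|\delta_l\|\ge\tfrac12\|\delta_{l-1}\|,\qquad\|X_l\|\le C\theta^l\|\delta_l\|.\tag{10}$$
Then (9) gives $\|c_l-c_{l-1}\|\le C\theta^l$. Summing yields $\|c_l-c_k\|\le C\theta^k$ and $\|c_k\|\le C$, and (2) follows. It remains to prove (10).

**Step 2: One layer.** Condition on the earlier layers and drop the index $l$. Write $h,s,\Pi$ for the input side of the layer and $h',s',\Pi'$ for the output side. The matrices $J,Y,\Pi,\Pi'$ do not change when $h$ is scaled, so let $\|h\|=1$.

Call $h\in\mathbb R^{n_{\rm in}}$ *spread* if $d\le n_{\rm in}\le Cn$ and $\|h\|_1\ge\sqrt{n_{\rm in}}\,\|h\|/C$. Then $\|s\|,\|\Pi\|\le C$. The input is spread, since $1\le\|x\|_1\|x\|_\infty$. The $z_j$ are independent $\mathcal N(0,2/n)$, so w.h.p. $\|z\|\le2$ and
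$$\|h'\|=1+O(\varepsilon),\qquad\|h'\|_1=\sqrt{n/\pi}\,(1+O(\varepsilon)),\qquad\#\{j:z_j>0\}=\tfrac n2(1+O(\varepsilon)).\tag{11}$$
Thus all activation vectors are spread, with a uniform constant.

Write $|W|=\mu\mathbf 1\mathbf 1^\top+Z$ with $\mu=\mathbb E|W_{ji}|=2/\sqrt{\pi n}$. W.h.p. $\|W\|,\|Z\|\le C$. Both $z_j$ and $S_j=P_j+N_j=\sum_i|W_{ji}||h_i|$ are 1-Lipschitz functions of row $j$. They are therefore within $\log d/\sqrt n$ of their means $0$ and $\mu\|h\|_1\ge\sqrt{n_{\rm in}/n}/C$. Hence, for all $j$,
$$S_j=\mu\|h\|_1(1+O(\varepsilon)),\qquad\tau_j=O(\varepsilon),\qquad a_j=A_{jj}+O(\varepsilon),\qquad b_j=O(\varepsilon).$$
Equation (1) becomes
$$J=\operatorname{diag}(a)W+\mu\|h\|_1\,b\,s^\top+\operatorname{diag}(b)Z\operatorname{diag}(\operatorname{sgn}h).$$
The first term is $Y+O(\varepsilon)$ and the last is $O(\varepsilon)$. Conservation says $S_jb_j=h'_j-a_jz_j$, so $\mu\|h\|_1b_j=h_j'-A_{jj}z_j+O(\varepsilon|z_j|)$. Using $Yh=Az$ and $\Pi'h'=0$, we obtain
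$$J=Y+(h'-Az)s^\top+O(\varepsilon),\qquad Q=\Pi'Y\Pi+O(\varepsilon).\tag{12}$$
This proves the first three conditions in (10).

**Step 3: One step of the chain.** Let $X$ be a matrix with $n_{\rm in}$ rows that is determined by the earlier layers. Put
$$u=\|X\|,\qquad\varphi=\|X\|_F/\sqrt n,\qquad t=\|h^\top X\|/\|h\| .$$
Note that $\varphi,t\le Cu$. With $H=I-hh^\top$,
$$YX=Az\,h^\top X+AWHX.\tag{13}$$
The Gaussian matrix $WH$ is independent of $z$, and hence of $A$. Condition on $z$ and apply (8). By (11), $\sqrt{2/n}\,\|A\|_F=\sqrt\rho+O(\varepsilon)$. So w.h.p., for any given vector $y$ determined by $z$,
$$\|AWHX\|\le(\sqrt\rho+C\varepsilon)u+C\varphi,\qquad\|y^\top WHX\|\le C\|y\|(\varphi+\varepsilon u).\tag{14}$$

Let $\hat X$ be a second such matrix, and let $\hat A$ be the mask of a second pair $(\hat p,\hat q)$. If $w_j$ are the rows of $W$, then $\langle AWHX,\hat AWH\hat X\rangle_F$ is the sum of the independent terms $A_{jj}\hat A_{jj}\langle X^\top Hw_j,\hat X^\top Hw_j\rangle$. Each has mean $(p\hat p+q\hat q)\langle HX,H\hat X\rangle_F/n$ and sub-exponential norm at most $C\|X\|_F\|\hat X\|_F/n$. Bernstein's inequality gives w.h.p.
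$$\langle AWHX,\hat AWH\hat X\rangle_F=(p\hat p+q\hat q)\langle HX,H\hat X\rangle_F+O(\varepsilon\|X\|_F\|\hat X\|_F).\tag{15}$$
In particular, $\|AWHX\|_F\le(\sqrt\rho+C\varepsilon)\|X\|_F$. For $\rho=0$ this bound is trivial.

Since $h'^\top Az=p\|h'\|^2$ and $|p|\le\sqrt\rho$, the three quantities for $X'=YX$ and $h'$ satisfy
$$\begin{aligned}\varphi'&\le\sqrt\rho\,\varphi+C\varepsilon u,\\ t'&\le\sqrt\rho\,t+C\varphi+C\varepsilon u,\\ u'&\le\sqrt\rho\,u+C(\varphi+t)+C\varepsilon u.\end{aligned}\tag{16}$$

Now suppose that $\Pi X=X$, and let $X'=QX$. As $s'^\top Az=p$, (12) and (13) give
$$X'=(Az-ph')h^\top X+AWHX-h's'^\top AWHX+O(\varepsilon u).$$
The first term has rank at most one and norm at most $Ct$, and $h'^\top$ annihilates it. The third has rank at most one and norm at most $C(\varphi+\varepsilon u)$, by (14). The last has Frobenius norm at most $C\sqrt n\,\varepsilon u$. Hence (16) holds again, *even without the term $\sqrt\rho\,t$*. Since $s^\top X=0$, the same equations give
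$$s'^\top JX=p\,h^\top X+O(\varphi+\varepsilon u).\tag{17}$$

**Step 4: Iteration.** For $1\le\lambda\le\varepsilon^{-1/3}$, let $V=\lambda^2\varphi+\lambda t+u$. By (16),
$$V'\le(\sqrt\rho+C/\lambda+C\varepsilon\lambda^2)V\le(\sqrt\rho+C/\lambda)V .$$
Start at layer $k$ from $X=I$ or $X=\Pi_k$, where $V\le C\lambda^2$. W.h.p., for all $0\le k\le l\le L$ and all such $\lambda$,
$$\|Y_l\cdots Y_{k+1}\|,\ \|Q_l\cdots Q_{k+1}\|\le C\lambda^2(\sqrt\rho+C/\lambda)^{l-k}.\tag{18}$$
Steps 2 to 4 have not used $\rho<1$ so far. Now fix $\theta_1\in(\sqrt\rho,\theta)$ and take $\lambda$ to be a large constant. For some constant $M\ge1$,
$$\|Q_l\cdots Q_{k+1}\|\le M\theta_1^{\,l-k}.\tag{19}$$
By (11), $\|h_l\|\ge(1-C\varepsilon)^l\ge(\theta_1/\theta)^l$. This completes (10) for the random network.

**Step 5: Trained weights.** Let $p=q$, assume (3) with a small fixed $\eta$, and let $d$ be so large that $\varepsilon\le\eta$. In this step, $C$ does not depend on $\eta$. Consider one layer, divide $h$ and $\tilde h$ by $\|h\|$, and put $\sigma=\sqrt{n_{\rm in}/n}$. In the first layer $\tilde h=h$, and in the others $\sigma=1$. In both cases,
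$$\|\tilde z-z\|\le C\eta\sigma,\qquad|\tilde S_j-S_j|\le C\eta\sigma,\qquad S_j\ge\sigma/C.$$
It follows that $\tilde S_j=\mu\|h\|_1(1+O(\eta))$, $\tilde\tau_j=O(\eta)$ and $\|\tilde b\|\le C/\sigma$. Each row of $|\tilde W|-|W|$ has norm at most $\eta\sigma$, so $\|\operatorname{diag}(\tilde b)(|\tilde W|-|W|)\|_F\le C\eta$. The calculation of Step 2 then gives
$$\tilde J=pW+(h'-pz)\frac{(\operatorname{sgn}\tilde h)^\top}{\|h\|_1}+O(\eta).$$

Neuron $j$ can switch its state only if $|\tilde z_j-z_j|\ge|z_j|$. W.h.p. at most $C\eta^{2/3}n$ neurons have $|z_j|\le\eta^{2/3}/\sqrt n$, and this event does not involve $\tilde W$. Since $\|\tilde z-z\|\le C\eta$, at most $C\eta^{2/3}n$ other neurons can switch. So $\|\operatorname{sgn}\tilde h_l-\operatorname{sgn}h_l\|\le C\eta^{1/3}\sqrt n$ in every hidden layer. Also $\|\tilde h_l\|_1=(1+O(\eta))\|h_l\|_1$, because $h_l$ is spread. Thus $\tilde J_l-J_l$, $\tilde\Pi_l-\Pi_l$ and $\tilde Q_l-Q_l$ have norm at most $\eta'=C\eta^{1/3}$.

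Expand the product of the matrices $Q_i+(\tilde Q_i-Q_i)$ and apply (19) to each unperturbed stretch:
$$\|\tilde Q_l\cdots\tilde Q_1\|\le\sum_{j=0}^l\binom lj M^{j+1}\theta_1^{\,l-j}\eta'^{\,j}=M(\theta_1+M\eta')^l .$$
Choose $\eta$ such that $\theta_1+M\eta'<\theta$. Since $\|\tilde h_l\|=(1+O(\eta))\|h_l\|$, the trained network satisfies (10). ∎

## B Convolutions

We prove Theorem 2. Steps 2 and 3 apply to each location separately, with the patch $\bar h$ as input. Weight sharing is harmless, because we only take a union bound over locations.

By (11), $\|h_l(\omega)\|^2$ is $1+O(\varepsilon)$ times the average of $\|h_{l-1}(\omega')\|^2$ over the patch. Since $L\varepsilon\to0$, all these norms stay in $[1/(2K),2]$, and all patches are spread.

Split the rows of $T_l$ at location $\omega$ as in Step 1:
$$T_l(\omega)=h_l(\omega)c_l(\omega)^\top+X_l(\omega),\qquad c_l(\omega)=T_l(\omega)^\top s_l(\omega).$$
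Let $u_l,\varphi_l,t_l$ be the maxima over $\omega$ of the three quantities for $X_l(\omega)$. Let $\Delta_l=\max_{\omega,\omega'}\|c_l(\omega)-c_l(\omega')\|$. All four are bounded at $l=0$.

Fix a layer and a location $\omega$. Let $\pi_1$ and $\pi_2$ be the probability vectors on $B(\omega)$ proportional to $\|h(\omega')\|_1$ and $\|h(\omega')\|^2$. Stack the matrices $T(\omega')$ in the same way as $\bar h$. The splitting of this stack is $\bar h\bar c^\top+\bar X$, where $\bar c=\sum_{\omega'}\pi_1(\omega')c(\omega')$ and $\bar X$ has the blocks
$$|B(\omega)|^{-1/2}\big[X(\omega')+h(\omega')(c(\omega')-\bar c)^\top\big].$$
The three quantities for $\bar X$ are at most $u+C\Delta$, $\varphi+C\Delta/\sqrt n$ and $C(t+\Delta)$, respectively. Since $X'(\omega)=Q\bar X$, the sharper form of (16) gives
$$\begin{aligned}\varphi'&\le\sqrt\rho\,\varphi+C\varepsilon(u+\Delta),\\ t'&\le C\varphi+C\varepsilon(u+\Delta),\\ u'&\le\sqrt\rho\,u+C(\varphi+t+\Delta)+C\varepsilon u.\end{aligned}\tag{20}$$
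By (9) and (17), $c'(\omega)=\bar c+p\,\bar X^\top\bar h/\|\bar h\|^2+O(\varphi+\varepsilon(u+\Delta))$. Inserting the blocks of $\bar X$ yields
$$c'(\omega)=\sum_{\omega'\in B(\omega)}\big[(1-p)\pi_1(\omega')+p\,\pi_2(\omega')\big]c(\omega')+O\big(t+\varphi+\varepsilon(u+\Delta)\big).\tag{21}$$

As $0\le p<1$, the coefficients form a stochastic matrix whose entries on each patch are at least $1/C$. Any product of $|\Omega|$ such matrices has all entries at least $C^{-|\Omega|}$, so it shrinks the diameter $\Delta$ by a fixed factor. Hence, for some $\theta_0<1$,
$$\Delta_l\le C\theta_0^l+C\sum_{i<l}\theta_0^{\,l-1-i}\big(t_i+\varphi_i+\varepsilon(u_i+\Delta_i)\big).\tag{22}$$

Fix $\theta\in(\max(\theta_0,\sqrt\rho),1)$. Choose constants $C_1,C_2,C_3,C_4$ large in this order, and then $n$ large. Induction with (20) and (22) gives
$$\varphi_l\le C_1\theta^l,\qquad t_l\le C_2\theta^l,\qquad\Delta_l\le C_3\theta^l,\qquad u_l\le C_4\theta^l .$$
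By (21), also $\|c_{l+1}(\omega)-c_l(\omega)\|\le C\theta^l$. So (2) holds with $c_k=c_k(\omega_0)$ for any fixed location $\omega_0$. ∎

## C Convergence Speed

**Proof of Theorem 3.** Take $\lambda=L$ in (18), which is allowed because $\varepsilon L^3\to0$. Both products in (18) then have norm at most $CL^2\rho^{(l-k)/2}$. By (11), $\|h_l\|=1+o(1)$ for all $l\le L$, which proves the claim on $\zeta,\zeta'$. Let $D=\operatorname{diag}(x)$, so that $\|D\|_F=1$ and $\|D\|\le K/\sqrt d$.

*The remainder is close to $G_L$.* Put $E_l=X_l-G_l$. Then $\|E_0\|_F\le C$ and
$$E_l=Q_lE_{l-1}+(Q_l-Y_l)G_{l-1}.\tag{23}$$
By (12), $Q_l-Y_l$ is a bounded matrix of rank at most two, plus $O(\varepsilon)$. Since $G_{l-1}$ has $d$ columns, the last term of (23) has Frobenius norm at most $C(1+\varepsilon\sqrt d)\|G_{l-1}\|$. Unrolling gives $\|E_L\|_F\le CL^5\rho^{L/2}\log d$, and therefore $\|E_LD\|_F=o(\rho^{L/2})$.

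*Inner products.* Let $U_l=\rho^{-l/2}G_lD$. Define $\hat U_l$ in the same way from a second pair $(\hat p,\hat q)$ with gain $\hat\rho>0$. Both matrices have norm at most $CL^2/\sqrt d$ and Frobenius norm at most $CL^2$. Put $\chi=(p\hat p+q\hat q)/\sqrt{\rho\hat\rho}\in[-1,1]$.

Apply (13) and (15). The Frobenius product of a rank-1 matrix with any matrix is at most the product of their operator norms in absolute value. So the terms involving $h$ contribute $O(L^4/d)$, and
$$\langle U_l,\hat U_l\rangle_F=\chi\langle U_{l-1},\hat U_{l-1}\rangle_F+O(\varepsilon L^4).$$
As $\varepsilon L^5\to0$, we get $\langle U_L,\hat U_L\rangle_F=\chi^L+o(1)$. In particular, both matrices have Frobenius norm $1+o(1)$.

*The last layer.* Condition on the network, and let $e=Dc_L/\|Dc_L\|$. The three variables
$$\langle U_L^\top v,\hat U_L^\top v\rangle,\qquad\langle U_L^\top v,U_L^\top v'\rangle,\qquad\langle U_L^\top v,e\rangle$$
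have means $\chi^L+o(1)$, $0$ and $0$. Their variances are $O(\|U_L\|^2)=o(1)$. Thus $e$, $U_L^\top v$ and $U_L^\top v'$ are asymptotically orthonormal. By (9),
$$r_v=\zeta\,Dc_L+\rho^{L/2}U_L^\top v+DE_L^\top v,\tag{24}$$
and the last term has mean squared norm $\|E_LD\|_F^2=o(\rho^L)$. This proves (5). Dividing by $\|Dc_L\|$ turns (24) into $\zeta e+\sqrt\Lambda\,(U_L^\top v+o_P(1))$, which gives (6).

*The size of $\Lambda$.* We have $\|Dc_L\|_1\ge\langle x,c_L\rangle=1$, and so $1\le\sqrt d\,\|Dc_L\|\le K\|c_L\|$. If $\rho<1$, then $\|c_L\|\le C$ by Theorem 1. If $\rho\ge1$, then (9) gives $\|c_L\|\le CL^3\rho^{L/2}$, so $\Lambda\ge d/(CL^6)\ge\sqrt d/C$.

If $d\rho^L\to\infty$, then $\Lambda\to\infty$ and the middle term of (24) dominates. For $(\hat p,\hat q)=(1,0)$ we have $\hat U_L^\top v=x\odot\nabla f_v(x)$ and $\chi=p/\sqrt\rho$. This proves (7).

*The second singular value.* The matrix $X_LD$ has $d$ columns, Frobenius norm $(1+o(1))\rho^{L/2}$ and operator norm $o(\rho^{L/2})$. Its third singular value is therefore at least $(1-o(1))\rho^{L/2}/\sqrt d$. Since $T_L-X_L$ has rank one,
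$$\sigma_2(T_L)\ge\sigma_3(X_L)\ge\sigma_3(X_LD)/\|D\|\ge\rho^{L/2}/C.\qquad∎$$

**Proof of Corollary 4.** Let $d\rho^L\to0$. If $\rho>0$, then $\Lambda\to0$ and (6) applies. If $\rho=0$, then (12) gives $\|Q_l\|\le C\varepsilon$. For $L\ge2$, this yields $\|X_LD\|_F=o(d^{-1/2})=o(\|Dc_L\|)$. So $r_v$ and $r_{v'}$ both align with $\pm Dc_L$.

Let $d\rho^L\to\infty$. The flipped network has the same law as the original, so Theorem 3 applies to both. Each map aligns with its part $g_v$. These parts coincide, because $(W_L^*\cdots W_1^*)^\top v^*=(W_L\cdots W_1)^\top v$.

The correlation of the logits over $v$ is $\cos(h_L,k_L)$, where $k_l=\Sigma_lh_l^*$. With $y=W_lk_{l-1}$, we have $k_l=(y+\Sigma_l|y|)/2$. Given the earlier layers,
$$\mathbb E\langle h_l,k_l\rangle=\tfrac n2\,\mathbb E\big[[z_j]^+y_j\big]=\tfrac12\langle h_{l-1},k_{l-1}\rangle .$$
Bernstein's inequality bounds the deviation by $O(\varepsilon)$. Since $\|h_l\|,\|k_l\|=1+o(1)$, the correlation is $2^{-L}+o_P(1)$. ∎

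## D Reference Points

We prove Theorem 5.

**Forward pass.** Let $\psi_l$ be the angle between $h_l$ and $h_l^0$, with $\psi_l=0$ if $x=0$ or $x^0=0$. The arc-cosine formula (Cho and Saul, 2009) and Bernstein's inequality give w.h.p.
$$\cos\psi_l=F(\psi_{l-1})+O(\varepsilon),\qquad F(\psi)=\cos\psi+\frac{\sin\psi-\psi\cos\psi}\pi .$$
On $(0,\pi]$, the function $F$ decreases, while $F-\cos$ is positive and increases. Hence $\psi_l$ falls below any fixed positive level after a bounded number of layers and stays below it. By (11), $\|h_l\|,\|h_l^0\|\le2K$.

Consider one layer with input angle $\psi$, scaled so that $\|\delta\|=1$. The variable $y=\sqrt{n/2}\,(z_j-z_j^0)$ is standard normal, and $\xi=\sqrt{n/2}\,\delta'_j$ lies between $0$ and $y$. Negating row $j$ preserves its law and maps $\xi$ to $\xi-y$. Therefore
$$2\,\mathbb E|\xi|=\mathbb E|y|,\qquad2\,\mathbb E\xi^2=\mathbb E\big[\xi^2+(\xi-y)^2\big]\in[\tfrac12,1].$$
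The last integrand equals $y^2$ unless $z_j$ and $z_j^0$ have opposite signs, which has probability $\psi/\pi$. Cauchy–Schwarz gives $2\,\mathbb E\xi^2\ge1-C\sqrt\psi$. Also, $\xi\ne0$ has probability at most $(\pi+\psi)/(2\pi)$. By Bernstein's inequality,
$$\|\delta'\|^2=2\,\mathbb E\xi^2+O(\varepsilon),\qquad\|\delta'\|_1=\sqrt{n/\pi}\,(1+O(\varepsilon)),\qquad\|\delta'\|^2\|s'\|^2\le\frac{\pi+\psi}2+O(\varepsilon).$$
In particular, $\delta'$ is spread and $\|\delta'\|\ge1/2$. A nontrivial projection has the same norm as its complement, so $\|\Pi'\|=\|\delta'\|\|s'\|$. Thus $\|\Pi_l\|\le C$ always, and $\|\Pi_l\|\le1.255$ after a bounded number of layers.

Put $\kappa'=\kappa/100$, and fix $\nu\in(0,0.01)$ with $(1-\nu)^{K\log d}\ge d^{-\kappa'}$. Since the angles become small, for all $l\le L$,
$$d^{-\kappa'}/C\le(1-\nu)^l/C\le\|\delta_l\|\le2.\tag{25}$$

**One layer.** Let $\varepsilon'=d^{\kappa'}\varepsilon$. In the scaling $\|\delta\|=1$, (25) gives $|z_j|,|z_j^0|\le Cd^{\kappa'}\log d/\sqrt n$ w.h.p. As in Step 2, $P_j$ and $N_j$ both equal $\frac12\mu\|\delta\|_1(1+O(\varepsilon))$. The numerators in (4) are at most $|z+z^0|+|z-z^0|$ in absolute value. Hence $m_j^\pm=\frac12+O(\varepsilon')$. The derivation of (12), with $\delta$ and $W\delta$ in place of $h$ and $z$, yields
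$$J=\tfrac12W+(\delta'-\tfrac12W\delta)s^\top+O(\varepsilon'),\qquad Q=\tfrac12\Pi'W\Pi+O(\varepsilon').$$

**The chain.** Let $X=\Pi X$ be determined by the earlier layers. By (8) and Gaussian concentration,
$$\|\tfrac12WX\|\le(2^{-1/2}+C\varepsilon)u+C\varphi,\qquad\|\tfrac12WX\|_F\le(2^{-1/2}+C\varepsilon)\|X\|_F .$$
So $Q$ multiplies $\lambda\varphi+u$ by at most $\|\Pi'\|/\sqrt2+C/\lambda+C\lambda\varepsilon'$. Take a large constant $\lambda$. This factor is always bounded, and after a bounded number of layers it is below $0.89$. Hence $\|Q_l\cdots Q_{k+1}\|\le C\cdot0.89^{\,l-k}$. Since $0.89/0.99<0.9$, (25) gives (10) with $\theta=0.9$.

**The transition.** The matrix $G_l=2^{-l}W_l\cdots W_1$ does not depend on the input. The estimates for it in Appendix C therefore apply, with $\rho=1/2$ and $D=\operatorname{diag}(\delta_0)$. Unrolling (23) gives, for large $d$,
$$\|E_L\|_F\le C\varepsilon'\sqrt d\,L^2\sum_{l=0}^L0.89^{\,L-l}2^{-l/2}\le d^{2\kappa'}0.89^L .$$
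Equation (24) holds with $\zeta=\langle v,\delta_L\rangle$, and $1\le\sqrt d\,\|Dc_L\|\le C$. After multiplication by $\sqrt d$, its three terms have norms of the following orders in probability:
$$\|\delta_L\|,\qquad\sqrt d\,2^{-L/2},\qquad\text{at most }d^{2\kappa'}0.89^L .$$

If $L\le(1-\kappa)\log_2d$, the second order is at least $d^{\kappa/2}$ and dominates. This gives the first case, since $U_L^\top v$ and $U_L^\top v'$ are asymptotically orthogonal.

If $L\ge(1+\kappa)\log_2d$, the second order is at most $d^{-\kappa/2}$ and the third is at most $d^{-0.14}$. By (25), the first term dominates, so $r_v$ and $r_{v'}$ both align with $\pm Dc_L$. ∎
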